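# Forward-Looking Plans with Quasi Distance. Application to Rational Habit Formation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consumer has an unsatisfied need $f$ and pays costs to change that are comparable with the Euclidean distance. We call her plan efficient when its costs cannot be lowered without raising the need or the cost at some date. For semialgebraic, or more generally definable, $f$, we prove that every stretch of an efficient plan has length at most a constant times its diameter. The constant does not depend on time preference or on the horizon. Bounded efficient plans also converge when $f$ is a lower semicontinuous Kurdyka-Łojasiewicz function, continuous on its domain.

This last conclusion fails under uncertainty. For every discount factor we construct a strongly convex $f$ on $\mathbb R^3$, an asymmetric norm and bounded independent shocks for which the optimal strategy, from suitable starting points arbitrarily close to the minimizer, tends to infinity almost surely. With Euclidean costs and a convex $f$ that has a minimizer, this cannot happen.

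## 1 Introduction

We study the intertemporal problem

$$\min\; J(x)=\sum_{k\ge1}\delta^k\Big[\lambda_k f(x^k)+\tfrac12 q^2(x^{k-1},x^k)\Big],\qquad x^0\text{ given},\tag{1.1}$$

together with its versions for other time preferences and for random weights. Here $f:\mathbb R^n\to[0,+\infty]$, $0<\delta<1$, $\lambda_k>0$, and $q$ is a quasi distance.

An agent who looks only one period ahead follows the proximal algorithm

$$x^k\in\arg\min\Big\{f(u)+\frac1{2\lambda_k}q^2(x^{k-1},u):u\in\mathbb R^n\Big\}.\tag{1.2}$$

Moreno, Oliveira and Soubeyran [18], extending Attouch and Bolte [2], proved that bounded sequences (1.2) converge under the Kurdyka-Łojasiewicz inequality, and interpreted this as the formation of a habit. In [18, Section 2.5] they left open the comparison with the rational consumer of Becker and Murphy [5], who plans her whole future. We ask whether a consumer with the utility and the costs of [18] still forms a habit when she plans.

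The later theory of descent methods [3, 6] relies on a sufficient decrease of the objective at each step. A planner need not decrease $f$ at each step, since she may accept worse bundles on the way to better ones. We use a comparison argument instead. We show that a plan which travels too far can be replaced by one with shorter steps and no larger need at any date.

For costs lying between $\alpha\|x-y\|$ and $\beta\|x-y\|$, we obtain the following results.

1. If $f$ is definable, every stretch of an efficient plan has length at most $C\beta/\alpha$ times its diameter (Theorem 5.1). No convexity or continuity is assumed. For polynomials, $C$ depends only on $n$ and the degree. Efficient plans include the solutions of (1.1), for all $\delta$ and all weights, and the sequences (1.2).
2. If $f$ is lower semicontinuous, continuous on its domain and satisfies the Kurdyka-Łojasiewicz inequality, every bounded efficient plan has finite length (Theorem 5.2).
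3. Let the weights be random, bounded and bounded away from zero. If $q$ is Euclidean and $f$ is closed, convex and has a minimizer, optimal strategies have finite length along every history (Theorem 5.3).
4. For each $\delta$ there are an asymmetric norm, a strongly convex $f$ and such random weights for which the optimal strategy from suitable starting points diverges almost surely (Theorem 5.4).

In the last example, a habit does form if the consumer is myopic, or knows the future, or has Euclidean costs. Thus the quasi distance, which leaves the conclusion of [2] unchanged for a myopic consumer, can reverse it for a rational one.

Section 2 describes the model and the related literature. Section 3 contains two geometric lemmas. Section 4 gives the first properties of efficient plans, and Section 5 proves the four theorems. Section 6 concludes.

## 2 A Model of Habit Formation: the Role of Foresight

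### 2.1 Repeated consumption with costs to change

As in [18], $x\in\mathbb R^n$ is a bundle of goods, $U$ is the fixed part of the utility, and $f=\sup U-U$ is the unsatisfied need. Experience multiplies utility at date $k$ by $\lambda_k$. Changing from $x$ to $y$ at that date costs $q_k(x,y)$. Our planner takes $\lambda_k$ and $q_k$ as determined by external events, so her own choices do not affect them.

A *plan* is a sequence $x=(x^k)_{k\ge0}$ in $\operatorname{dom}f$. A habit forms when the plan converges.

### 2.2 Perfect foresight

A consumer who knows the future may discount it exponentially, hyperbolically or not at all. We retain only that she prefers lower needs and lower costs.

**Definition 2.1** *A plan $y\ne x$ with $y^0=x^0$ improves $x$ if*

$$f(y^k)\le f(x^k),\qquad q_k(y^{k-1},y^k)\le q_k(x^{k-1},x^k)\qquad\text{for all }k\ge1,$$

*and the second inequality is strict at the first date where the plans differ. The plan $x$ is efficient if no plan improves it. It is finitely efficient if no plan that differs from it at finitely many dates improves it.*

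### 2.3 Uncertain experience

Suppose now that the external events $\omega^1,\omega^2,\dots$ are random, with values in a countable set, and that $\lambda_k$ is a function of the history $(\omega^1,\dots,\omega^k)$. We discard finite histories of probability zero. A *strategy* chooses $x^k$ as a function of the history up to date $k$. The consumer knows the law of the events and solves

$$\min\ \{\mathbb E\,J(x): x\text{ a strategy starting at }x^0\}.\tag{2.1}$$

The shocks never change her ranking of the bundles, so her best bundle is known from the start.

### 2.4 The literature on optimal paths

Classical turnpike theory proves convergence of optimal paths under concavity, either for patient agents [17] or, in separable models, for all discount rates [21]. In general discounted models, optimal paths can be chaotic [7].

Closer to (1.1), Rossi, Savaré, Segatti and Stefanelli [20] show that the minimizers of its continuous-time analogue with constant weights are gradient curves of the value function. For the undiscounted Euclidean problem, Bardi and Kouhkouh [4] prove convergence to the set of minimizers, and finite length under a growth condition near that set. These analyses use the value function of one stationary criterion, which Definition 2.1 does not provide.

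Length bounds for definable data are known for gradient curves [16, 10] and for sweeping processes [12]. Those trajectories cross a one-parameter family of sets in one direction, whereas the plans of Theorem 5.1 may go up and down through the levels of $f$. To our knowledge, neither a length bound for efficient plans nor the instability of Theorem 5.4 has appeared before.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $s_+=\max\{s,0\}$. The limiting subdifferential is denoted by $\partial f$, and $x$ is *critical* if $0\in\partial f(x)$.

### 3.1 Quasi distance

A quasi distance is a nonnegative function $q$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$. As in [18], we require constants $0<\alpha\le\beta$ such that

$$\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|.\tag{3.1}$$

Such a quasi distance is continuous.

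An *asymmetric norm* is a finite sublinear function $\rho$ that is positive away from $0$. It defines a quasi distance $q(x,y)=\rho(y-x)$ satisfying (3.1). The main example in [18] is

$$q(x,y)=\sum_i\big[c_i^+(y_i-x_i)_++c_i^-(x_i-y_i)_+\big],\qquad c_i^\pm>0.\tag{3.2}$$

### 3.2 Kurdyka-Łojasiewicz inequality

A proper lower semicontinuous $f$ satisfies the *Kurdyka-Łojasiewicz inequality* at $\bar x\in\operatorname{dom}f$ if there are $\epsilon,\eta>0$ and $\varphi\in C[0,\eta]\cap C^1(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'\big(f(x)-f(\bar x)\big)\operatorname{dist}(0,\partial f(x))\ge1\tag{3.3}$$

whenever $\|x-\bar x\|<\epsilon$ and $0<f(x)-f(\bar x)<\eta$. This is automatic when $\bar x$ is not critical. Put

$$u(x)=\varphi\big(\min\{(f(x)-f(\bar x))_+,\eta\}\big),\qquad \mathcal U=\{y:\ u(y)<\varphi(\eta),\ \|y-\bar x\|+2u(y)<\epsilon\}.$$

The next lemma is a local form of the known relation between (3.3) and distances to sublevel sets [8].

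**Lemma 3.1** *For every $y\in\mathcal U$ and $t\ge0$ there is $y'\in\mathcal U$ with $u(y')\le t$ and $\|y'-y\|\le2(u(y)-t)_+$.*

**Proof.** We may assume $t<u(y)$. Let $y'$ minimize the coercive lower semicontinuous function $\max\{u,t\}+\frac12\|\cdot-y\|$. Then

$$\max\{u(y'),t\}+\tfrac12\|y'-y\|\le u(y).$$

This gives the distance estimate and $y'\in\mathcal U$.

Suppose $u(y')>t$. By lower semicontinuity $u>t$ near $y'$, so $u(x)\ge u(y')-\frac12\|x-y'\|$ there. Set $\nu=1/\varphi'(f(y')-f(\bar x))$. Applying $\varphi^{-1}$ shows that $f+\frac34\nu\|\cdot-y'\|$ has a local minimum at $y'$. Fermat's rule and the sum rule [19, 10.1 and 10.10] give $\operatorname{dist}(0,\partial f(y'))\le\frac34\nu$, which contradicts (3.3). ∎

### 3.3 Definable families

"Definable" refers to a fixed o-minimal structure on the real field, for example the semialgebraic sets. A family of functions $(f_p)$, with $p$ a finite-dimensional parameter, is definable if the set $\{(p,t,x):t=f_p(x)\in\mathbb R\}$ is definable. We use three standard facts [13, Chapters 3, 6 and 7].

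* **Cell decomposition.** Every definable set is a union of cells of a finite cylindrical decomposition. Fixing the first coordinates gives a cylindrical decomposition in the remaining ones.
* **Definable choice.** A definable family of nonempty sets has a definable selection.
* **Uniform monotonicity.** In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, and on each interval the function is $C^1$ and monotone. Hence $\int|h'|$ is uniformly bounded when $h$ ranges over a uniformly bounded definable family.

The proof of (c) below adapts the talweg argument of Kurdyka [16] and of Daniilidis and Drusvyatskiy [12].

**Lemma 3.2** *Let $(g_p)$ be a definable family of real-valued functions with domains in $\mathbb B$. There are $N\in\mathbb N$ and $H>0$ with the following property. For each $g=g_p$ there exist a partition of $\mathbb R$ into at most $N$ intervals (possibly points), a partition of $\operatorname{dom}g$ into at most $N$ pieces, and a continuous strictly increasing $\psi:\mathbb R\to[0,H]$, such that for each piece $A$, writing $A_t=A\cap[g=t]$:*

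*(a) $I_A:=g(A)$ is one of the intervals;*

*(b) any two points of $A_t$ are joined in $A_t$ by a curve of length at most $H$;*

*(c) for $s,t\in I_A$ and $y\in A_s$ there is $y'\in A_t$ with $\|y'-y\|\le|\psi(t)-\psi(s)|$.*

**Proof.** Take a cylindrical decomposition adapted to $\{(p,t,x):t=g_p(x)\}$, with the coordinates in this order. For each $p$ it gives a bounded number of intervals and pieces satisfying (a).

Each nonempty $A_t$ is a bounded cell. Interpolating affinely between its walls, one coordinate after another, gives a homeomorphism onto $A_t$ from an open cube or a point. This homeomorphism is definable jointly in $(p,t)$. The images of segments form a definable family of continuous curves in $\mathbb B$, so their lengths are uniformly bounded. This proves (b).

For (c), let $I_A$ be an open interval. For $t\in I_A$ and $z\in\mathbb B$ define

$$d(t,z)=\operatorname{dist}(z,A_t),\qquad v(t,z)=\limsup_{s\to t}\frac{|d(s,z)-d(t,z)|}{|s-t|},\qquad v_A(t)=\sup_{z\in\mathbb B}v(t,z).$$

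Given $K>0$, choose $z(t)\in\mathbb B$, definably in $(p,K,t)$, with $v(t,z(t))\ge\frac12\min\{v_A(t),K\}$. Put $h(t)=d(t,z(t))\in[0,2]$. Since $d$ is $1$-Lipschitz in $z$,

$$|d(s,z(t))-d(t,z(t))|\le|h(s)-h(t)|+\|z(s)-z(t)\|.$$

Therefore $\frac12\min\{v_A,K\}\le|h'|+\|z'\|$ outside a finite set. By uniform monotonicity, the integral of the right side is bounded independently of $p$ and $K$. Letting $K\to\infty$ bounds $\int_{I_A}v_A$ independently of $p$. Hence

$$\psi(t)=\frac\pi2+\arctan t+\sum_A\int_{I_A\cap(-\infty,t]}v_A$$

is continuous, strictly increasing and uniformly bounded.

The definable sets $[v_A=+\infty]$ have measure zero, so they are finite, with uniformly bounded cardinality. Add their points to the partition of $\mathbb R$ and split the pieces accordingly. This preserves (a) and (b).

On each new open interval, $d(\cdot,y)$ is continuous and piecewise $C^1$, with derivative bounded by $v_A$. For $s\ne t$ in that interval and $y\in A_s$ we obtain

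$$\operatorname{dist}(y,A_t)\le\Big|\int_s^tv_A\Big|<|\psi(t)-\psi(s)|.$$

This proves (c), the case $s=t$ being trivial. ∎

## 4 Efficient Plans with Quasi Distance

We refer to the following hypotheses.

$(\mathcal H_1)$ The costs $q_k$ satisfy (3.1) with the same $\alpha$ and $\beta$.

$(\mathcal H_2)$ $f$ is proper, lower semicontinuous and continuous on its domain.

$(\mathcal H_3)$ $f$ satisfies the Kurdyka-Łojasiewicz inequality at every point of its domain.

**Proposition 4.1** *Let each $\Phi_k(s,t)$ be real-valued, nondecreasing in $s$ and strictly increasing in $t$.*

1. *If each $x^k$ minimizes $\Phi_k(f(\cdot),q_k(x^{k-1},\cdot))$ on $\operatorname{dom}f$, then $x$ is efficient.*
2. *If $\Phi_k\ge0$ and $x$ minimizes $\sum_k\Phi_k(f(x^k),q_k(x^{k-1},x^k))$ for the given $x^0$, with finite value, then $x$ is efficient.*
3. *If $x$ minimizes every finite part of this sum with both end points fixed, then $x$ is finitely efficient.*

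**Proof.** An improving plan increases no term. It strictly decreases the term of the first date $k$ at which it differs from $x$, and at that date it starts from the same point $x^{k-1}$. This contradicts the stated minimality in each case. ∎

From now on we put

$$c=\frac{\alpha}{2\beta},\qquad L_k=\sum_{l=1}^k\|x^l-x^{l-1}\|.$$

Let $0\le i<j\le+\infty$. A *shortcut* of $x$ on $[i,j]$ is a plan $y$ that agrees with $x$ for $k\le i$ and for $k\ge j$, and satisfies

$$f(y^k)\le f(x^k),\qquad\|y^k-y^{k-1}\|\le c\,\|x^k-x^{k-1}\|\qquad(i<k\le j).\tag{4.1}$$

**Proposition 4.2** *Assume $(\mathcal H_1)$. If $x$ is not constant on $[i,j]$, every shortcut on $[i,j]$ improves $x$.*

**Proof.** For $i<k\le j$, (3.1) and (4.1) give $q_k(y^{k-1},y^k)\le\frac12q_k(x^{k-1},x^k)$. Some step of $x$ in this range is nonzero, so $y\ne x$. At the first date $k$ where the plans differ we have $x^k\ne x^{k-1}$, since otherwise $y^k=y^{k-1}=x^{k-1}=x^k$. The cost inequality is therefore strict at that date. ∎

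## 5 Convergence Results

### 5.1 Perfect foresight

**Theorem 5.1** *Let $(f_p)$ be a definable family of functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$. There is a constant $C$, depending only on the family, such that for every $f=f_p$, all costs satisfying $(\mathcal H_1)$, every finitely efficient plan $x$ and all dates $a<b$,*

$$\sum_{k=a+1}^b\|x^k-x^{k-1}\|\le C\,\frac\beta\alpha\,\operatorname{diam}\{x^a,\dots,x^b\}.\tag{5.1}$$

*In particular, every bounded finitely efficient plan has finite length and converges.*

**Proof.** Let $D$ be the diameter, which we may assume positive. The functions $w\mapsto f_p(x^a+Dw)$, restricted to the points of $\mathbb B$ where they are finite, form a definable family with parameters $(p,x^a,D)$. Conditions (4.1) are unchanged by this change of variable. So we may assume that $D=1$, that $x^a,\dots,x^b\in\mathbb B$, and that $f$ agrees on $\mathbb B\cap\operatorname{dom}f$ with a function $g$ as in Lemma 3.2. The constants $N$ and $H$ depend only on the family.

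Call $\psi(g(y))$ the *height* of $y$. Let $u_k\in[0,H]$ be the height of $x^k$, and put $\ell_k=cL_k$. Then $\ell_k-\ell_{k-1}\le1$ for $a<k\le b$.

A *window* is a set $W=\{a',\dots,b'\}$ of consecutive dates in $[a,b]$. Its *size* is $\ell_{b'}-\ell_{a'}$. A date $i\in W$ is a *base date* of $W$ if

$$u_k\ge u_i-|\ell_k-\ell_i|\qquad\text{for all }k\in W.\tag{5.2}$$

*Step 1: every $k\in W$ has a base date $i$ with $u_i\le u_k$ and $|\ell_i-\ell_k|\le H$.*

As in Ekeland's principle [14], let $i$ minimize $u_i+|\ell_i-\ell_k|$ over $W$. The triangle inequality gives (5.2). Comparison with the date $k$ itself gives the two estimates.

*Step 2: if $i<j$ are base dates of $W$, the points $x^i,x^j$ lie in the same piece $A$, and $\min_{i\le k\le j}g(x^k)\in I_A$, then $\ell_j-\ell_i<3H$.*

Suppose $\ell_j-\ell_i\ge3H$. Put $u_*=\min_{i\le k\le j}u_k$. The interval $\psi(I_A)$ contains $u_*$, $u_i$ and $u_j$. We define a map $Y$ into $A$ on the finite set

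$$\{\ell_i,\ell_{i+1},\dots,\ell_j\}\cup\{\ell_i+H,\ \ell_j-H\}.$$

* For the elements $\ell\le\ell_i+H$, start from $Y(\ell_i)=x^i$. Apply Lemma 3.2(c) from each element to the next, choosing $Y(\ell)$ of height $\max\{u_*,u_i-(\ell-\ell_i)\}$.
* For the elements $\ell\ge\ell_j-H$, proceed backwards from $Y(\ell_j)=x^j$, choosing $Y(\ell)$ of height $\max\{u_*,u_j-(\ell_j-\ell)\}$.
* Both $Y(\ell_i+H)$ and $Y(\ell_j-H)$ now have height $u_*$. By Lemma 3.2(b), they are joined at this height by a $1$-Lipschitz curve parametrized on $[\ell_i+H,\ell_j-H]$. Use it for the remaining elements.

The map $Y$ is $1$-Lipschitz between consecutive elements, hence $1$-Lipschitz. So $y^k=Y(\ell_k)$ satisfies the second inequality of (4.1). By (5.2) and the definition of $u_*$, the height of $y^k$ is at most $u_k$, which is the first inequality. We have built a shortcut on $[i,j]$. By Proposition 4.2 this contradicts finite efficiency.

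*Step 3: induction on the levels.*

Number the intervals of Lemma 3.2 from left to right, starting with $1$. The *rank* of a date $k$ is the number of the interval containing $g(x^k)$. Define

$$\Lambda_{N+1}=0,\qquad\Lambda_r=(N+1)(\Lambda_{r+1}+3+5H).$$

We claim that a window whose dates all have rank at least $r$ has size at most $\Lambda_r$. For $r=N+1$ there is no such window.

Assume the claim for $r+1$ and write $\Lambda=\Lambda_{r+1}$. Suppose that $W=\{a',\dots,b'\}$ has all ranks at least $r$ and size greater than $\Lambda_r$. For $m=0,\dots,N$ put

$$s_m=\ell_{a'}+m(\Lambda+3+5H).$$

The dates of $W$ with $\ell_k\in[s_m,s_m+\Lambda+3]$ form a window of size at least $\Lambda+1$. By the induction hypothesis, one of them has rank $r$. Step 1 then gives a base date $i_m$ of $W$, of no greater height and hence also of rank $r$, with

$$s_m-H\le\ell_{i_m}\le s_m+\Lambda+3+H.$$

These $N+1$ values $\ell_{i_m}$ are at least $3H$ apart. Two of the points $x^{i_m}$ lie in the same piece $A$, and $I_A$ is the $r$-th interval. No date of $W$ has lower rank, so the minimum of $g(x^k)$ between these two dates belongs to $I_A$. This contradicts Step 2 and proves the claim.

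For $r=1$ we obtain $c(L_b-L_a)\le\Lambda_1$, which is (5.1) with $C=2\Lambda_1$. ∎

**Remark 5.1** The proof changes the plan only at dates strictly between $a$ and $b$. Thus (5.1) also holds for finite-horizon minimizers of the sums in Proposition 4.1, with any terminal cost or terminal constraint.

**Theorem 5.2** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$, and let $x$ be an efficient plan. If $x$ is bounded or $f$ is coercive, then*

$$\sum_{k\ge1}q_k(x^{k-1},x^k)<+\infty,$$

*and $x^k$ converges to a point $x^*$ with $f(x^*)=\inf_kf(x^k)$.*

**Proof.** Let $m=\inf_kf(x^k)$. If $m=f(x^i)$ for some $i$, staying at $x^i$ forever is a shortcut on $[i,+\infty]$. By Proposition 4.2, $x$ is constant from date $i$ on, and we are done.

Otherwise $f(x^k)>m$ for all $k$, and a subsequence has values tending to $m$. This subsequence is bounded, so we may assume that it converges to some $\bar x$. By $(\mathcal H_2)$, $f(\bar x)=m$. Take $u$ and $\mathcal U$ from Section 3.2 at $\bar x$, and write $u_k=u(x^k)$. Choose $k_0$ in the subsequence such that

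$$u_{k_0}<\varphi(\eta),\qquad\|x^{k_0}-\bar x\|+\tfrac2c\,u_{k_0}<\epsilon.$$

Suppose $L_k\to+\infty$. Then $u_k+\frac c2L_k$ attains its minimum over $k\ge k_0$ at some date $i$. Comparison with $k_0$ gives $u_i\le u_{k_0}$ and

$$\|x^i-\bar x\|+2u_i\le\|x^{k_0}-\bar x\|+\tfrac2c(u_{k_0}-u_i)+2u_i<\epsilon.$$

Hence $x^i\in\mathcal U$. Comparison with later dates gives

$$t_k:=\big(u_i-\tfrac c2(L_k-L_i)\big)_+\le u_k\qquad(k\ge i).$$

Starting from $y^i=x^i$, Lemma 3.1 provides points $y^k\in\mathcal U$ with $u(y^k)\le t_k$ and

$$\|y^k-y^{k-1}\|\le2(t_{k-1}-t_k)\le c\,\|x^k-x^{k-1}\|.$$

Since $u(y^k)\le u_k$, $u(y^k)<\varphi(\eta)$ and $f(x^k)>m$, we have $f(y^k)\le f(x^k)$. This is a shortcut on $[i,+\infty]$, which contradicts efficiency.

Thus $L_k$ is bounded and $x^k\to\bar x$. The costs are summable by (3.1). ∎

By Proposition 4.1(1), Theorem 5.2 contains the finite length statement of [18, Theorem 5.1], with no bounds on $\lambda_k$. For problem (1.1) we can also describe the limit.

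**Corollary 5.1** *Let $f\ge0$ be coercive and satisfy $(\mathcal H_2)$ and $(\mathcal H_3)$. Let $q$ be a quasi distance satisfying (3.1), let $x^0\in\operatorname{dom}f$, and let $0<\underline\lambda\le\lambda_k\le\overline\lambda$. Every solution of (1.1) has finite length and converges to a critical point $x^*$ such that*

$$f(x^*)\le f(y)+\frac{1-\delta}{2\underline\lambda}\,q^2(x^*,y)\qquad\text{for all }y.\tag{5.3}$$

**Proof.** The constant plan has finite cost. So a solution is efficient, and Theorem 5.2 applies.

Put $\Sigma_k=\sum_{j\ge0}\delta^j\lambda_{k+1+j}\ge\underline\lambda/(1-\delta)$. Compare the solution after date $k$ with the plan that moves to $y$ and stays there. Since $f(x^j)\ge f(x^*)$ for all $j$, we get

$$\Sigma_kf(x^*)\le\Sigma_kf(y)+\tfrac12q^2(x^k,y).$$

Dividing by $\Sigma_k$ and letting $k\to\infty$ gives (5.3). Finally, $q^2(x^*,y)\le\beta^2\|y-x^*\|^2$, so $0$ is a Fréchet subgradient of $f$ at $x^*$. ∎

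### 5.2 Uncertain experience with Euclidean costs

A sequence is *self-contracted* if $\|x^k-x^j\|\le\|x^{k-1}-x^j\|$ whenever $1\le k\le j$. By [11, Theorem 3.3], its length is at most its diameter times a constant depending only on $n$.

For a proper lower semicontinuous convex $h$, we write $\operatorname{prox}_h(x)$ for the minimizer of $h+\frac12\|\cdot-x\|^2$. This map is nonexpansive. The exchange of two proximal maps in the next proof follows the idea of Brezis [9, Theorem 4.4].

**Theorem 5.3** *Let $q(x,y)=\|x-y\|$. Let $f$ be proper, lower semicontinuous and convex, with $\min f=0$ attained, and let $\lambda_k\ge\underline\lambda>0$. For an optimal strategy of (2.1), along every history, $f(x^k)$ is nonincreasing, $x^k$ converges to a minimizer of $f$, and*

$$\sum_{k\ge1}\|x^k-x^{k-1}\|\le C_n\operatorname{dist}(x^0,\arg\min f),$$

*where $C_n$ depends only on $n$.*

**Proof.** For a history $v$ of length $k\ge1$, define

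$$W_v(x)=\lambda_kf(x)+\inf\ \mathbb E\Big[\sum_{j>k}\delta^{j-k}\big(\lambda_jf(y^j)+\tfrac12\|y^j-y^{j-1}\|^2\big)\,\Big|\,v\Big],$$

where the infimum is over continuation strategies with $y^k=x$. This infimum is convex in $x$ and lies between $0$ and $\frac12\operatorname{dist}^2(x,\arg\min f)$, so it is continuous. Thus $W_v$ is proper, lower semicontinuous and convex, and it vanishes on $\arg\min f$. At the history $v$, an optimal strategy satisfies $x^k=\operatorname{prox}_{W_v}(x^{k-1})$.

Applying a map $T$ to every point of a continuation shows that

$$T\text{ nonexpansive and }f\circ T\le f\quad\Longrightarrow\quad W_v\circ T\le W_v\ \text{ for every }v.\tag{5.4}$$

In particular, (5.4) applies to $P_t=\operatorname{prox}_{tf}$ for $t>0$.

Let $x\in\mathbb R^n$ and $y=\operatorname{prox}_{W_v}(x)$. Since $x-y\in\partial W_v(y)$,

$$\langle x-y,P_ty-y\rangle\le W_v(P_ty)-W_v(y)\le0.$$

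Since $(y-P_ty)/t\in\partial f(P_ty)$, it follows that

$$f(x)\ge f(P_ty)+\tfrac1t\big(\langle y-P_ty,x-y\rangle+\|y-P_ty\|^2\big)\ge f(P_ty).$$

We have $\|P_ty-y\|^2\le2tf(y)<+\infty$. Letting $t\to0$ and using lower semicontinuity gives $f(y)\le f(x)$.

Therefore (5.4) applies to every map $\operatorname{prox}_{W_v}$. Consequently $f$ and all the functions $W_v$ are nonincreasing along every realized path.

Fix such a path, and let $v$ be its history at date $k$. If $z=x^j$ with $j\ge k$, or if $z\in\arg\min f$, then

$$\langle x^{k-1}-x^k,z-x^k\rangle\le W_v(z)-W_v(x^k)\le0.\tag{5.5}$$

Hence $\|x^k-z\|\le\|x^{k-1}-z\|$. The path is thus self-contracted, with diameter at most $2\operatorname{dist}(x^0,\arg\min f)$. This gives the length bound.

For $z\in\arg\min f$, (5.5) also yields $\underline\lambda f(x^k)\le\|x^k-x^{k-1}\|\,\|x^0-z\|\to0$. So the limit is a minimizer. ∎

### 5.3 Uncertain experience with a quasi distance

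**Theorem 5.4** *Let $0<\delta<1$. There exist*

* *a polyhedral asymmetric norm $\rho$ on $\mathbb R^3$,*
* *a strongly convex $f:\mathbb R^3\to\mathbb R$ with $\min f=f(0)=0$, satisfying $(\mathcal H_2)$ and $(\mathcal H_3)$,*
* *independent weights $\lambda_k$ with values in a fixed finite subset of $(0,+\infty)$,*

*and starting points arbitrarily close to $0$, for which problem (2.1) with $q(x,y)=\rho(y-x)$ has a unique optimal strategy, and this strategy satisfies*

$$\|x^k\|\to+\infty\quad\text{and}\quad f(x^k)\to+\infty\qquad\text{almost surely.}$$

The strategy runs in rounds. For $N$ dates the consumer acquires the third good, in preparation for two rare events $A$ and $B$. Usually a third event $M$ occurs instead. She then disposes of that good in a cheap way which doubles her distance from the optimum.

**Proof.** We prescribe the strategy, and then construct $\rho$ and $f$ so that it satisfies the optimality conditions. Put

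$$R=\operatorname{diag}(1,-1,1),\qquad S=2R,\qquad z=(4,4,0),\qquad e=(0,0,1).$$

Let $\tau\in(0,1/5)$ be small. All limits in Steps 1–4 are taken as $\tau\to0$ with $\delta$ fixed, unless stated otherwise.

*Step 1: one round.*

Choose an integer $N$ with $\delta^N\le\tau^4$, and numbers $100\le\kappa_1<\dots<\kappa_N\le101$. For $1\le i\le N$ set

$$t_i=\tau\kappa_i\delta^{N+1-i},\qquad\theta=t_1+\dots+t_N,\qquad\sigma_i=(t_1+\dots+t_i)/\theta.$$

Then $100\,\delta\tau\le\theta\le101\,\tau/(1-\delta)$. By avoiding countably many hyperplanes in the choice of $(\kappa_i)$, we ensure that no ratio $\sigma_i/\sigma_l$ with $i\ne l$ is an integer power of $2$.

A round starting at $z$ visits the points $a_i=z+\sigma_ie$ by the moves $d_i=(t_i/\theta)e$. From $a_N=z+e$ it goes to $a_v=S^{j_v}z$ by the move $d_v$, where $v\in\{A,B,M\}$ is random:

| $v$ | probability | $j_v$ | $a_v$ | $d_v$ | $\zeta_v$ | $t_v$ | $\mu_v$ |
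|---|---|---|---|---|---|---|---|
| $A$ | $\tau$ | $-1$ | $(2,-2,0)$ | $(-2,-6,-1)$ | $(-18,-1,\theta)$ | $42-\theta$ | $168$ |
| $B$ | $\tau$ | $-2$ | $(1,1,0)$ | $(-3,-3,-1)$ | $(-20,0,\theta)$ | $60-\theta$ | $600$ |
| $M$ | $1-2\tau$ | $1$ | $(8,-8,0)$ | $(4,-12,-1)$ | $\tau^2(-1,0,-5)$ | $\tau^2$ | $\tau^4/16$ |

Here $t_v$ will be the cost of the move, $\zeta_v$ a subgradient of $\rho$ at $d_v$, and $\mu_v$ the weight of the need.

Put $p_v=t_v\zeta_v$ and $\bar p=\tau p_A+\tau p_B+(1-2\tau)p_M$. The coordinates of $\bar p$ satisfy

$$\bar p_1/\tau\to-1956,\qquad\bar p_2/\tau\to-42,\qquad\bar p_3=\tau\theta(102-2\theta)-5(1-2\tau)\tau^4.$$

For $1\le i\le N$ define

$$\zeta_i=\Big(\frac{\bar p_1}{\tau\kappa_i},\frac{\bar p_2}{\tau\kappa_i},\theta\Big),\qquad p_i=t_i\zeta_i=\big(\delta^{N+1-i}\bar p_1,\ \delta^{N+1-i}\bar p_2,\ \theta t_i\big).$$

Then $\langle\zeta_v,d_v\rangle=t_v>0$ for every label $v\in\mathcal V=\{1,\dots,N,A,B,M\}$.

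*Step 2: the norm.*

We claim that, for small $\tau$,

$$\max\{\langle\zeta_w,d_v\rangle,\langle\zeta_w,Rd_v\rangle\}\le t_v\qquad(v,w\in\mathcal V).\tag{5.6}$$

For $v=i$ this holds because the third coordinate of every $\zeta_w$ is at most $\theta$. The next table treats the other labels. Its diagonal entries are the exact values of the left side of (5.6). Its other entries are upper bounds up to $o(1)$, uniformly in $i$.

| | $w=A$ | $w=B$ | $w=M$ | $w=i$ |
|---|---|---|---|---|
| $v=A$ | $t_A$ | $40$ | $0$ | $41.64$ |
| $v=B$ | $57$ | $t_B$ | $0$ | $59.94$ |
| $v=M$ | $-60$ | $-80$ | $t_M$ | $-72$ |

Since $t_A\to42$, $t_B\to60$ and $t_M>0$, the claim follows.

Choose $\epsilon_0>0$ with $\epsilon_0\|d_v\|_\infty\le t_v$ for all $v$, and define

$$\rho(d)=\max\Big\{\epsilon_0\|d\|_\infty,\ \max_w\langle\zeta_w,d\rangle,\ \max_w\langle\zeta_w,Rd\rangle\Big\}.$$

This is a polyhedral asymmetric norm with $\rho(Sd)=2\rho(d)$ and $\rho(d_v)=t_v$. Moreover,

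$$\tfrac12\rho(d)^2\ge t_v\rho(d)-\tfrac12t_v^2\ge\langle p_v,d\rangle-\tfrac12t_v^2,$$

with equality at $d=d_v$. By scaling,

$$S^jp_v\in\partial\big(\tfrac12\rho^2\big)(S^jd_v)\qquad(j\in\mathbb Z,\ v\in\mathcal V).\tag{5.7}$$

*Step 3: the required subgradients of $f$.*

Write $p_{N+1}=\bar p$. For $1\le i\le N$, the first two coordinates of $\delta p_{i+1}-p_i$ vanish, so this vector equals $\eta_ie$ for some number $\eta_i$. For small $\tau$ all these numbers are positive, because

$$\eta_i=\theta\tau\delta^{N+1-i}(\kappa_{i+1}-\kappa_i)\quad(i<N),\qquad\eta_N\ge\delta\big[\tau\theta(1-2\theta)-5\tau^4\big].$$

With a large constant $K$ to be chosen later, put $g_i=2K\sigma_ie$ and $\mu_i=\eta_i/(2K\sigma_i)$. This gives the first identity below. The second one defines $g_A,g_B,g_M$:

$$\mu_ig_i=\delta p_{i+1}-p_i,\qquad\mu_vg_v=\delta S^{j_v}p_1-p_v\quad(v=A,B,M).\tag{5.8}$$

Since $\|p_1\|=O(\tau\delta^N)=O(\tau^5)$, we have

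$$g_A\to(\tfrac92,\tfrac14,0),\qquad g_B\to(2,0,0),\qquad g_M\to(16,0,80).$$

*Step 4: the function.*

We interpolate these data in the manner of Afriat [1]. Let

$$Z=\{S^jz:j\in\mathbb Z\}\cup\{0\},\qquad Y=\{S^ja_i:j\in\mathbb Z,\ 1\le i\le N\}.$$

Set $F(b)=b_1^2$ on $Z$ and $F(b)=Kb_3^2$ on $Y$, so that $F(Sb)=4F(b)$. We claim that $\tau$, then $K$, then $\epsilon>0$ can be chosen so that

$$\Delta_v(b):=F(b)-F(a_v)-\langle g_v,b-a_v\rangle\ge2\epsilon\|b-a_v\|^2\qquad(v\in\mathcal V,\ b\in Z\cup Y).\tag{5.9}$$

It suffices to bound $\Delta_v(b)$ below by a positive multiple of $1+\|b\|^2$ for $b\ne a_v$. There are three cases.

(i) Let $v\in\{A,B,M\}$ and $b\in Z$. Then $b=(s,\pm s,0)$, where $s$ is $0$ or a power of $2$, and $s$ determines $b$. With the limiting values of $g_v$,

$$\Delta_A(b)\ge s^2-\tfrac{19}4s+\tfrac92,\qquad\Delta_B(b)=(s-1)^2,\qquad\Delta_M(b)=(s-8)^2.$$

The first polynomial is positive for $s\le1$ and for $s\ge4$. So the required bound holds in the limit. It persists for small $\tau$, because the error is $o(1)\|b-a_v\|$. We now fix $\tau$.

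(ii) Let $v\in\{A,B,M\}$ and $b\in Y$. Then $b_3\ge\sigma_1\|b\|/6$ and

$$\Delta_v(b)=\Delta_v(0)+Kb_3^2-\langle g_v,b\rangle.$$

By (i), $\Delta_v(0)>0$. The bound therefore holds for large $K$, which we now fix.

(iii) Let $v=i$. On $Z$ we have $\Delta_i(b)=b_1^2+K\sigma_i^2$, and on $Y$ we have $\Delta_i(b)=K(b_3-\sigma_i)^2$. On $Y$, the values $b_3=2^j\sigma_l$ accumulate only at $0$ and $+\infty$. By the choice of the $\kappa_l$, they equal $\sigma_i$ only when $b=a_i$. Together with $b_3\ge\sigma_1\|b\|/6$, this gives the bound and proves (5.9).

Now define

$$Q_v(x)=F(a_v)+\langle g_v,x-a_v\rangle+\epsilon\|x-a_v\|^2,\qquad f(x)=\sup_{v\in\mathcal V,\ j\in\mathbb Z}4^jQ_v(S^{-j}x).$$

By (5.9), $Q_v(0)<0$. Hence $Q_v\le C\|\cdot\|^2$ for some $C$, and so $f\le C\|\cdot\|^2$. Letting $j\to-\infty$ gives $f\ge\epsilon\|\cdot\|^2$.

The function $f-\epsilon\|\cdot\|^2$ is a supremum of affine functions. Thus $f$ is finite and strongly convex, with minimizer $0$. Strong convexity gives $f(x)\le\|\xi\|^2/(4\epsilon)$ for $\xi\in\partial f(x)$, so $(\mathcal H_2)$ and $(\mathcal H_3)$ hold.

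Finally, (5.9) and scaling show that $f=F$ on $Z\cup Y$. Consequently, for all $x$, $j$ and $v$,

$$f(x)\ge f(S^ja_v)+\langle S^jg_v,x-S^ja_v\rangle+\epsilon\|x-S^ja_v\|^2.\tag{5.10}$$

*Step 5: optimality and divergence.*

Divide the dates $k\ge1$ into consecutive rounds of length $N+1$. In each round the events $\omega^k$ are $1,\dots,N$, followed by an independent draw from $\{A,B,M\}$ with the probabilities of Step 1. Put $\lambda_k=\mu_{\omega^k}$.

Fix any $m_0\in\mathbb Z$. Let $m_k$ be $m_0$ plus the sum of the $j_v$ over the draws made strictly before date $k$. Define $x^0=S^{m_0}z$ and

$$x^k=S^{m_k}a_{\omega^k},\qquad p^k=S^{m_k}p_{\omega^k},\qquad g^k=S^{m_k}g_{\omega^k}.$$

Then $x^k-x^{k-1}=S^{m_k}d_{\omega^k}$. Writing $\mathbb E_k$ for the expectation given the history up to date $k$, (5.8) becomes

$$\lambda_kg^k+p^k-\delta\,\mathbb E_kp^{k+1}=0.\tag{5.11}$$

The vectors $x^k$, $p^k$ and $g^k$ are $O(2^{k/(N+1)})$, and $4\delta^{N+1}<1$. So their squared norms are summable against $\delta^k$, and $\mathbb EJ(x)<+\infty$.

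Let $y$ be any strategy from $x^0$ with finite expected cost, and put $w^k=y^k-x^k$. Since $f\ge\epsilon\|\cdot\|^2$, we have $\sum_k\delta^k\,\mathbb E\|w^k\|^2<+\infty$. By (5.7) and (5.10),

$$\mathbb EJ(y)-\mathbb EJ(x)\ge\sum_{k\ge1}\delta^k\,\mathbb E\Big[\lambda_k\langle g^k,w^k\rangle+\langle p^k,w^k-w^{k-1}\rangle+\epsilon\lambda_k\|w^k\|^2\Big].$$

The linear terms are absolutely summable by the Cauchy-Schwarz inequality. Since $w^0=0$ and $w^k$ is known at date $k$, they can be regrouped as

$$\sum_{k\ge1}\delta^k\,\mathbb E\big\langle\lambda_kg^k+p^k-\delta\,\mathbb E_kp^{k+1},\,w^k\big\rangle,$$

which vanishes by (5.11). Hence $x$ is the unique optimal strategy.

Each draw has $\mathbb E\,j_v=1-5\tau>0$. By the strong law of large numbers, $m_k\to+\infty$ almost surely. Therefore $\|x^k\|\ge2^{m_k}\to+\infty$ and $f(x^k)\ge\epsilon\|x^k\|^2\to+\infty$. Taking $m_0$ very negative places $x^0$ as close to $0$ as we wish. ∎

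The same instability occurs for the costs (3.2) used in [18], when utility depends on three characteristics of the goods in the sense of Lancaster [15].

**Corollary 5.2** *For every $\delta\in(0,1)$ there are a dimension $n$, a quasi distance of the form (3.2), a finite convex $\tilde f$ with $\min\tilde f=0$, weights as in Theorem 5.4 and a starting point for which optimal strategies exist and all of them satisfy $\tilde f(x^k)\to+\infty$ almost surely.*

**Proof.** Let $b^1,\dots,b^n$ be the vertices of the polytope $[\rho\le1]$. Put

$$\Pi w=\sum_iw_ib^i,\qquad c_i^+=1,\qquad c_i^-=\rho(-b^i),\qquad\tilde f=f\circ\Pi.$$

Sublinearity gives $\rho(\Pi w)\le q(0,w)$. Conversely, every $d\in\mathbb R^3$ equals $\Pi w$ for some $w\ge0$ with $\sum_iw_i=\rho(d)$.

So projecting a strategy by $\Pi$ does not increase its cost, and every strategy in $\mathbb R^3$ has a lift with the same cost. Start from a preimage of $x^0$. Then optimal strategies exist, and each of them projects onto the strategy of Theorem 5.4. ∎

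## 6 Conclusions

Under perfect foresight, with costs comparable to the Euclidean distance, habit formation follows from efficiency and from the geometry of $f$. Bounded efficient plans converge under $(\mathcal H_2)$ and $(\mathcal H_3)$. For definable $f$, they obey one length bound for all time preferences.

Under uncertainty the geometry of the costs matters as well. Euclidean costs lead a consumer with concave utility to an optimal habit along every history. A quasi distance can make it optimal to move away from the best bundle forever.

In Theorem 5.4 the data depend on $\delta$, and we do not claim that $f$ is definable. Whether the same instability can occur for a strongly convex semialgebraic $f$ remains open.

## References

[1] S.N. AFRIAT, *The construction of utility functions from expenditure data*, Internat. Econom. Rev. 8 (1967), pp. 67–77.

[2] H. ATTOUCH and J. BOLTE, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program. 116 (2009), pp. 5–16.

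[3] H. ATTOUCH, J. BOLTE and B.F. SVAITER, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program. 137 (2013), pp. 91–129.

[4] M. BARDI and H. KOUHKOUH, *An eikonal equation with vanishing Lagrangian arising in global optimization*, arXiv:2202.02561 (2022).

[5] G. BECKER and K. MURPHY, *A theory of rational addiction*, J. Political Economy 96 (1988), pp. 675–700.

[6] G.C. BENTO and A. SOUBEYRAN, *Generalized inexact proximal algorithms: routine's formation with resistance to change, following worthwhile changes*, J. Optim. Theory Appl. 166 (2015), pp. 172–187.

[7] M. BOLDRIN and L. MONTRUCCHIO, *On the indeterminacy of capital accumulation paths*, J. Econom. Theory 40 (1986), pp. 26–39.

[8] J. BOLTE, A. DANIILIDIS, O. LEY and L. MAZET, *Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc. 362 (2010), pp. 3319–3363.

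[9] H. BREZIS, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[10] D. D'ACUNTO and K. KURDYKA, *Bounding the length of gradient trajectories*, Ann. Polon. Math. 127 (2021), pp. 13–50.

[11] A. DANIILIDIS, G. DAVID, E. DURAND-CARTAGENA and A. LEMENANT, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal. 25 (2015), pp. 1211–1239.

[12] A. DANIILIDIS and D. DRUSVYATSKIY, *Sweeping by a tame process*, Ann. Inst. Fourier 67 (2017), pp. 2201–2223.

[13] L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[14] I. EKELAND, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), pp. 324–353.

[15] K. LANCASTER, *A new approach to consumer theory*, J. Political Economy 74 (1966), pp. 132–157.

[16] K. KURDYKA, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier 48 (1998), pp. 769–783.

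[17] L.W. McKENZIE, *Turnpike theory*, Econometrica 44 (1976), pp. 841–865.

[18] F.G. MORENO, P.R. OLIVEIRA and A. SOUBEYRAN, *A proximal algorithm with quasi distance. Application to habit's formation*, Optimization 61 (2012), pp. 1383–1403. Numbering follows the preprint of May 20, 2010.

[19] R.T. ROCKAFELLAR and R.J-B. WETS, *Variational Analysis*, Springer, 1998.

[20] R. ROSSI, G. SAVARÉ, A. SEGATTI and U. STEFANELLI, *Weighted energy-dissipation principle for gradient flows in metric spaces*, J. Math. Pures Appl. 127 (2019), pp. 1–66.

[21] J.A. SCHEINKMAN, *Stability of separable Hamiltonians and investment theory*, Rev. Econom. Stud. 45 (1978), pp. 559–570.
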